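# Sharp Recovery Thresholds of Tensor PCA under Unknown Noise Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor unfolding recovers a rank-one signal from white noise once its strength exceeds $N^{1/4}$, where $N$ is the number of entries. We ask what becomes of this threshold when the noise has an arbitrary unknown covariance along each axis and only one tensor is observed. Unfolding then fails. We show that for tensors of order three or more, the unknown covariance nevertheless costs nothing, provided the longest axis is $o(\sqrt N)$ and the shortest is at least polylogarithmic. Our method *balances* the tensor, which erases the Gram matrices that unfolding relies on, and then applies a second matricization, *partial transposition*. Its threshold and limiting cosine similarity are exactly those of unfolding with known covariance. Above the threshold we obtain exact recovery, with no restriction on condition numbers. If one axis is longer than $\sqrt N$, recovery is impossible at every signal strength.

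## 1 Introduction

In the spiked tensor model of Montanari and Richard [19], an $n_1\times\cdots\times n_k$ array with $N=n_1\cdots n_k$ entries has the form

$$X^\circ=\lambda\,u_1\otimes\cdots\otimes u_k+Z, \tag{1}$$

where the $u_j$ are unit vectors and $Z$ has independent standard Gaussian entries. Donoho and Feldman [9] showed that if no axis dominates, unfolding partially recovers the $u_j$ precisely when $\lambda$ exceeds $N^{1/4}$. At $\lambda=\tau N^{1/4}$ its squared cosine similarity tends to $(1-\tau^{-4})_+$.

This result uses the whiteness of the noise to great precision. Unfolding takes the leading eigenvector of the Gram matrix of axis $j$, which equals $(N/n_j)I+O(\lambda^2+\sqrt N)$. Suppose the noise covariance along that axis is instead $I+\varepsilon zz^\top$, with $z$ a unit vector orthogonal to $u_j$ and $\varepsilon\le1$. The eigenvector then converges to $z$ whenever $\varepsilon N/n_j\gg\lambda^2+\sqrt N$. For an $n\times n\times n$ tensor, a perturbation $\varepsilon\gg n^{-1/2}$ defeats unfolding at its threshold $n^{3/4}$. A fixed $\varepsilon$ defeats it for all $\lambda=o(n)$.

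The standard model for correlated arrays gives each axis its own covariance [13]. We therefore observe

$$X=X^\circ\times_1A_1\cdots\times_kA_k, \tag{2}$$

where the $A_j$ are unknown invertible matrices. The signal is $\lambda v_1\otimes\cdots\otimes v_k$ with $v_j=A_ju_j$. The noise covariance is $\Sigma_1\otimes\cdots\otimes\Sigma_k$ with $\Sigma_j=A_jA_j^\top$. An oracle knowing the $\Sigma_j$ would whiten $X$ and apply [9]. *Can the oracle's threshold be attained from $X$ alone?*

Estimating the $\Sigma_j$ first does not rescue unfolding. Whitening with their maximum likelihood estimates makes the Gram matrix of every axis exactly a multiple of the identity.

### 1.1 Contributions

We answer the question affirmatively when $n_k^2/N\to0$, the regime in which [9] proves exact recovery by power iteration. We first determine the effect of a spike of any strength on maximum likelihood whitening (Theorem 2.1). We then give matricizations of the whitened tensor with the oracle's threshold and cosine similarity (Theorems 3.1 and 3.2). Contraction yields exact recovery for every order $k\ge3$ (Theorem 4.1). Conversely, no estimator succeeds when $n_k^2>N$ (Theorem 5.1).

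Previous sharp analyses of unfolding assume white or symmetrized white noise [3, 9, 16, 22]. Heteroskedastic PCA [23] permits unequal variances but requires independent entries. Perturbation bounds for orthogonal iteration [18] permit general noise but require a warm start. To our knowledge, no earlier guarantee for (2) identifies the constant in the threshold or is free of the condition numbers of the $\Sigma_j$.

As in [9], the thresholds are those of particular spectral methods. In the symmetric white-noise model, smaller constants are attainable at higher polynomial cost [17].

### 1.2 Assumptions and Notation

The order $k\geq3$ is fixed, $n_1\le\cdots\le n_k$, and $N\to\infty$. Except in Section 5, we assume

$$\delta:=n_k/\sqrt N\to0,\qquad n_1\ge(\log N)^7. \tag{3}$$

The parameters $\lambda,u_j,A_j$ are deterministic and may vary arbitrarily with $N$. Limits of random quantities are in probability. Constants in $\lesssim$ and $\asymp$ do not depend on $N$ or the $A_j$.

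Errors are measured in the geometry of the noise. The error $\angle_j$ of an estimate $\hat v_j$ is the angle between the lines spanned by $A_j^{-1}\hat v_j$ and $u_j$, and *exact recovery* means $\angle_j\to0$. For bounded condition numbers this is equivalent to the Euclidean notion.

The product $T\times_jA$ applies a matrix along axis $j$, and $T\times_jx$ contracts that axis with a vector. We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector or tensor, and $N_S=\prod_{l\in S}n_l$. Let $\mathrm{Mat}_j(T)$ be the unfolding with rows indexed by axis $j$. For a tuple $H$ of symmetric matrices, the weighted Gram matrix is

$$G_j(T;H)=\mathrm{Mat}_j(T)\big(\otimes_{l\ne j}H_l\big)\mathrm{Mat}_j(T)^\top,\qquad G_j(T)=G_j(T;I). \tag{4}$$

### 1.3 Random Matrix Results

We use the following known results. GOE matrices of size $d$ have off-diagonal variance $1/d$.

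**Lemma 1.1.** *Let $w,w'$ be deterministic unit vectors.*

*(a) [4] For a GOE matrix $G$ and fixed $\theta\ge0$, $\lambda_{\max}(\theta ww^\top+G)$ tends to $\psi(\theta)$, which equals $2$ for $\theta\le1$ and $\theta+1/\theta$ for $\theta>1$.*

*(b) [3, 5, 10] Let $G$ be a $p\times q$ standard Gaussian matrix with $q\ge p\to\infty$, and let $\liminf\lambda/(pq)^{1/4}>1$. With probability tending to one, the two largest squared singular values of $\lambda ww'^\top+G$ differ by $\gtrsim\lambda^2$, and its leading left singular vector has cosine similarity $\gtrsim1$ with $w$.*

**Lemma 1.2.** *(a) (Maurey–Pisier [21]) If $f$ is locally Lipschitz and integrable, with values in a finite-dimensional normed space, and $Z,Z'$ are independent standard Gaussian vectors, then*
$$\mathbf E\|f(Z)-\mathbf Ef(Z)\|\le\tfrac\pi2\,\mathbf E\|Df(Z)Z'\|.$$

*(b) [2] Let $G$ have centered, jointly Gaussian entries and at most $d$ rows and columns. Let $\sigma^2=\max(\|\mathbf EGG^\top\|,\|\mathbf EG^\top G\|)$, and let $\nu^2$ be the operator norm of the covariance of its entries. Then $\mathbf E\|G\|\lesssim\sigma+\nu(\log d)^{3/2}$.*

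**Lemma 1.3** ([6]). *Let $\Xi=\sum_i\xi_i$, where the $\xi_i$ are independent centered symmetric $d\times d$ matrices with $\|\xi_i\|\le R$. Let $G$ be centered Gaussian with the covariance of $\Xi$. Put $\sigma^2=\|\mathbf E\Xi^2\|$ and $\sigma_*^2=\sup_{\|x\|=\|y\|=1}\mathbf E(x^\top\Xi y)^2$. For deterministic symmetric $P$, with probability at least $1-de^{-t}$, the spectra of $P+\Xi$ and $P+G$ are within Hausdorff distance*
$$C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$

## 2 Balancing

Invertible matrices $B_1,\dots,B_k$ *balance* $X$ if every Gram matrix of $Y=X\times_1B_1\cdots\times_kB_k$ is a multiple of the identity. These are the likelihood equations of the zero-mean separable covariance model. They are solved by the flip-flop, or tensor scaling, algorithm [7, 13].

---
**Algorithm 1** Balancing

**Input:** $X$. Set $Y\leftarrow X$ and $B_j\leftarrow I$.
Iterate until convergence:
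> choose $j$ maximizing $\|\rho_j-I\|_F$, where $\rho_j=n_jG_j(Y)/\|Y\|^2$
> $Y\leftarrow Y\times_j\rho_j^{-1/2}$, $\;B_j\leftarrow\rho_j^{-1/2}B_j$

**return** $Y,B_1,\dots,B_k$

---

Derksen et al. [8] determined for which shapes a balancing generically exists. For zero-mean data, Franks et al. [11] bounded its error using expansion properties of Gaussian tensors, and He and Cheng [12] treat the operator-norm sample threshold. We borrow the use of expansion and claim no novelty for the error bound at $\lambda=0$. What we need in addition is the effect of the spike, which may be far larger than the noise.

**Theorem 2.1.** *With probability tending to one, $X$ has a balancing, unique up to multiplying each $B_j$ on the left by a scalar and an orthogonal matrix. These may be chosen so that $B_jA_j=W_j^{1/2}$ with $W_j=W_j^0+\Delta_j$, where $W_j^0$ depends only on $Z$ and*

$$\|W_j^0-I\|\lesssim\delta,\qquad\|\Delta_j\|_F\lesssim\delta^2+\min(1,\lambda^2n_k/N). \tag{5}$$

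*Writing $y_j=B_jv_j/\|B_jv_j\|$, the balanced tensor is*

$$Y=\mu\,y_1\otimes\cdots\otimes y_k+Z\times_1W_1^{1/2}\cdots\times_kW_k^{1/2},\qquad\mu^2\asymp\min(\lambda^2,N/n_k). \tag{6}$$

*Algorithm 1 finds a balancing to relative error $\varepsilon$ in a number of iterations polynomial in $N$, $\lambda$, $1/\varepsilon$ and $\log\kappa$, where $\kappa$ is the largest condition number of the $\Sigma_j$.*

Balancing thus shrinks a strong spike, but only to energy of order $N/n_k$, which is far above $\sqrt N$. We state the remaining results for the exact balancing. A relative error $\varepsilon=N^{-2}$ can be absorbed into $\Delta_j$ without affecting them.

## 3 Partial Transposition

Let $m=n_2\cdots n_{k-1}$, and regard the slices $Y_1,\dots,Y_{n_k}$ along the last axis as $n_1\times m$ matrices. Define a symmetric operator on such matrices by

$$M(F)=\sum_{i=1}^{n_k}Y_iF^\top Y_i. \tag{7}$$

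This is the partial transpose [20] of $\sum_i\mathrm{vec}(Y_i)\mathrm{vec}(Y_i)^\top$. Aubrun [1] proved a semicircle law for partial transposes of Wishart matrices. Closely related sums of Kronecker squares of slices appear in the certificates of Hopkins et al. [14].

A slice contributes an operator of norm $\|Y_i\|^2$ to (7). For a rank-one slice this is all of its energy, while for a noise slice it is a small fraction. Moreover, under white noise $M$ has mean $n_kI$, which is smaller than its fluctuations, of order $\sqrt N$. For the Gram matrix of a single axis the mean dominates, which is why unfolding is so sensitive to covariance.

When $m$ is large, an unfolding with at least two axes on each side can be used instead.

---
**Algorithm 2** Matricization

**Input:** balanced tensor $Y$
**if** $m\le n_1^{-1/3}\sqrt N$:
> $S\leftarrow[k-1]$, $\;F\leftarrow$ leading unit eigenvector of $M$

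**else:**
> $S\leftarrow$ whichever of $\{1,k\}$ and $\{2,\dots,k-1\}$ has smaller $N_S$
> $F\leftarrow$ leading left singular vector of the $N_S\times(N/N_S)$ unfolding of $Y$

**return** $S$ and $F$, viewed as a tensor on the axes in $S$

---

For $k=3$ the first branch always applies, since $n_2^2\le N/n_1$.

**Theorem 3.1.** *In the first branch, if $\lambda/N^{1/4}\to\tau\in[0,\infty]$, then*

$$\langle F,y_1\otimes\cdots\otimes y_{k-1}\rangle^2\to(1-\tau^{-4})_+. \tag{8}$$

This is the limit found in [9] for unfolding under white noise. The main difficulty in the proof is that (7) contracts the last axis against weights $W_k$ computed from the same noise.

**Theorem 3.2.** *In the second branch, if $\liminf\lambda/N^{1/4}>1$, then $|\langle F,\otimes_{l\in S}y_l\rangle|$ differs by $o(1)$ from the cosine similarity attained by the same unfolding of $X^\circ$. In particular, it is bounded away from zero with probability tending to one.*

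## 4 Exact Recovery

As in the recursive unfolding and power iteration of [9, 19], we use the initial estimate to contract the tensor. The last step is applied to the raw data, because inverting $B_j$ could magnify errors when the spike is strong.

---
**Algorithm 3** Contraction

**Input:** $X$, the outputs of Algorithms 1 and 2
$H_l\leftarrow G_l(F)$ for $l\in S$, and $H_l\leftarrow I$ otherwise
**for** all $j\notin S$ simultaneously: $H_j\leftarrow$ projection onto the leading eigenvector of $G_j(Y;H)$
**for** all $j$: $\hat y_j\leftarrow$ leading unit eigenvector of $G_j(Y;H)$
**return** $\hat v_j=X\times_{l\ne j}(B_l^\top\hat y_l)$, $j\in[k]$

---

**Theorem 4.1.** *If $\liminf\lambda/N^{1/4}>1$, Algorithm 3 recovers $v_1,\dots,v_k$ exactly. If also $\lambda^2=o(N/n_k)$, then*

$$\lambda^2\sum_j\sin^2\angle_j=(1+o(1))\sum_jn_j. \tag{9}$$

The error (9) is that of an oracle which estimates each $v_j$ by least squares, knowing all covariances and all other factors.

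## 5 Long Axes

Under white noise, unfolding recovers $v_1,\dots,v_{k-1}$ above $N^{1/4}$ however long the last axis is [9]. With unknown covariance this is no longer possible.

**Theorem 5.1.** *Let $k\ge2$, $n_k^2>N$ and $j<k$. For every $\lambda$ and every estimator $\hat v_j$, there are parameters in (2), with $A_1,\dots,A_{k-1}$ equal to the identity, for which $\mathbf E\cos^2\angle_j\le2/n_j$.*

This includes every non-square matrix, so the adaptivity in Theorem 4.1 depends on having three or more axes. We leave open the regime $n_k^2/N\to\gamma\in(0,1]$.

## Appendix

Balancings of $X$ and $X^\circ$ differ by the factors $A_j$, and Algorithms 2 and 3 commute with scalings and rotations of the axes of $Y$. Except when bounding running time and in the last proof, we therefore take $A_j=I$ and $B_j=W_j^{1/2}$. Put

$$\eta=\delta^{1/2}+n_1^{-1/2},\qquad|H|=\max_jn_j^{-1/2}\|H_j\|_F,\qquad\hat G_j(H)=\frac{n_j}NG_j(Z;H).$$

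**Lemma A.1.** *With probability tending to one, $Z$ lies in the set $\mathcal G$ of tensors with the following properties.*

*(i) For all $S\subset[k]$, $j\notin S$ and unit vectors $x_l$, writing $r=N/(n_jN_S)$,*
$$\|G_j(Z\times_{l\in S}x_l)-rI\|\le C(\sqrt{rn_k}+n_k).$$

*(ii) For $j\ne l$, the $n_j\times n_l$ slices $Z_s$ satisfy, for every $K\in\mathbb R^{n_l\times n_l}$,*
$$\Big\|\sum_sZ_sKZ_s^\top-\frac{N\operatorname{tr}K}{n_jn_l}I\Big\|_F\le\frac{\eta N}{\sqrt{n_jn_l}}\|K\|_F.$$

*Proof.* For fixed unit vectors, $\|Z\times_{l\in S\cup\{j\}}x_l\|^2$ is $\chi^2_r$. Its centered version is a quadratic form in each $x_l$. Restricting each $x_l$ to a $1/(4k)$-net therefore loses at most a factor of two in the supremum. The product net has $e^{O(n_k)}$ points, and the chi-square tail bound gives (i).

For (ii), apply Lemma 1.2(a) to $\sum_sZ_s\otimes Z_s$. It suffices to bound $\sum_sZ'_s\otimes Z_s$, which is Gaussian given $Z$. Its parameter $\sigma^2$ is $\max(n_l\|G_j(Z)\|,n_j\|G_l(Z)\|)$, and $\nu$ is the norm of the unfolding of $Z$ along $\{j,l\}$. Thus
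$$\mathbf E\sigma^2\lesssim\frac{\delta^2N^2}{n_jn_l},\qquad\mathbf E\nu^2\lesssim n_jn_l+\frac N{n_jn_l}\lesssim\frac{N^2}{n_1^2n_jn_l}.$$
Since $\delta+n_1^{-1}(\log N)^{3/2}=o(\eta)$, Lemma 1.2(b) and Markov's inequality give (ii). $\square$

The set $\mathcal G$ is invariant under the group $\mathcal O=\prod_jO(n_j)$. On $\mathcal G$, for unit vectors and $i\ne j$, (i) gives

$$\|\hat G_j(I)-I\|\lesssim\delta,\qquad\|G_j(Z\times_ix)\|\lesssim\eta N/n_j,\qquad\|Z\times_{l\ne j}x_l\|^2\lesssim n_k. \tag{10}$$

**Lemma A.2.** *Let $Z\in\mathcal G$. Suppose every entry of the tuples $W,W'$ has the form $I+E+\Delta$, with $E,\Delta$ symmetric, $\|E\|\le\eta$ and $\|\Delta\|_F\le2$. With $t_j=\sum_{l\ne j}\operatorname{tr}(W_l-W_l')/n_l$,*

$$\|\hat G_j(W)-\hat G_j(W')-t_jI\|_F\lesssim\sqrt{\eta n_j}\,|W-W'|,\qquad|t_j|\le k|W-W'|. \tag{11}$$

*Proof.* Telescope over $l\neq j$. In the term carrying $D=W_l-W_l'$ on axis $l$, expand each remaining weight as $I+(E+\Delta)$. Property (ii) handles the term in which all remaining weights are $I$.

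Every other term carries $E+\Delta$ on a third axis $i$. Splitting the eigenvalues of $\Delta$ at absolute value $\sqrt\eta$ writes this weight as a matrix of operator norm $O(\sqrt\eta)$ plus one of nuclear norm at most $4/\sqrt\eta$. Test the term against a matrix $P$ with $\|P\|_F=1$. By Cauchy–Schwarz, the first part contributes to $G_j$ at most
$$C\sqrt\eta\,\|Z\times_jP^\top\|\,\|Z\times_lD\|\lesssim\sqrt\eta\,N\|D\|_F/\sqrt{n_jn_l}.$$
For a weight $xx^\top$ on axis $i$, the same argument applies to $Z\times_ix$ and, by (10), gives $C\eta N\|D\|_F/\sqrt{n_jn_l}$. The second part therefore obeys the same bound as the first. Multiplying by $n_j/N$ proves (11). $\square$

**Lemma A.3.** *There are $\mathcal O$-equivariant symmetric matrix functions $W_j^0(Z)$, defined for all $Z$, with $\|W_j^0-I\|\le\eta$ and with Lipschitz constant $O(\sqrt{n_j/N})$ in Frobenius norm. With probability tending to one, $\|W_j^0-I\|\lesssim\delta$ and $\hat G_j(W^0)=\gamma_j(W_j^0)^{-1}$ with $\gamma_j=1+o(1)$.*

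*Proof.* Let $\mathcal K_j$ be the convex set of traceless symmetric matrices of operator norm at most $\eta/2$. For $Z\in\mathcal G$ and $K\in\prod_j\mathcal K_j$, put $W_l=(I+K_l)^{-1}$. Write $\hat G_j(W)=\gamma_jI+Q_j$ with $Q_j$ traceless. By (10), $\gamma_j=1+O(\eta)$ and $\|Q_j\|\lesssim\eta$. Let $\Psi_j(K,Z)$ be the Frobenius projection of $Q_j/\gamma_j$ onto $\mathcal K_j$.

Replacing $K$ by $K'$ changes $Q_j$ by $O(\sqrt{\eta n_j}|K-K'|)$ in Frobenius norm and $\gamma_j$ by $O(|K-K'|)$, by (11). Replacing $Z$ by $\tilde Z\in\mathcal G$ changes $\hat G_j$ by $O(\sqrt{n_j/N}\|Z-\tilde Z\|)$, by (10). Hence
$$|\Psi(K,Z)-\Psi(K',\tilde Z)|\lesssim\sqrt\eta\,|K-K'|+N^{-1/2}\|Z-\tilde Z\|.$$
So $\Psi(\cdot,Z)$ has a unique fixed point $K(Z)$. It is equivariant, and $K_j$ is $O(\sqrt{n_j/N})$-Lipschitz on $\mathcal G$.

Extend $K_j$ to all tensors by Kirszbraun's theorem, project onto $\mathcal K_j$, and average over $\mathcal O$ to restore equivariance. This preserves the Lipschitz constant and the values on $\mathcal G$. The mean of $K_j(Z)$ is traceless and rotation invariant, hence zero. Gaussian concentration for $x^\top K_jx$ over a net of the sphere gives $\|K_j\|\lesssim n_j/\sqrt N\le\delta$ with probability $1-e^{-n_j}$.

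Since $\delta=o(\eta)$, the fixed point is then interior, so $K_j=Q_j/\gamma_j$. Take $W_j^0=(I+K_j)^{-1}$. $\square$

*Proof of Theorem 2.1.* We work on the events of Lemmas A.1 and A.3.

**Existence.** For a small constant $\beta>0$, call axis $j$ short if $n_j<\beta n_k$. Put $R_j=\sqrt{n_j/n_k}$ for short axes and $R_j=2$ otherwise. Let $\mathcal B_j$ be the compact convex set of matrices $W_j=W_j^0+\Delta_j\succeq0$ with $\|\Delta_j\|_F\le R_j$. On these sets $|\Delta|\le2/\sqrt{\beta n_k}$.

Fix $j$ and $W_l\in\mathcal B_l$ for $l\ne j$. With the convention $0/0=0$, define
$$\alpha_j^2=\lambda^2\prod_{l\ne j}u_l^\top W_lu_l,\qquad g=Z\times_{l\ne j}\frac{W_lu_l}{(u_l^\top W_lu_l)^{1/2}}.$$
Then $\|g\|^2\lesssim n_k$ by (10), and
$$G_j(X;W)=G_j(Z;W)-gg^\top+(\alpha_ju_j+g)(\alpha_ju_j+g)^\top.$$
Apply (11) with $W'=W^0$, and put $s_j=\gamma_j+t_j=1+o(1)$. Replacing $t_jI$ by $t_j(W_j^0)^{-1}$ costs $O(\eta\sqrt{n_j}|\Delta|)$ in Frobenius norm. We obtain a continuous map

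$$\Phi_j(W):=\Big(\frac{n_j}{s_jN}G_j(X;W)\Big)^{-1}=\big((W_j^0)^{-1}+\mathcal E+hh^\top\big)^{-1}, \tag{12}$$

where $h=(n_j/(s_jN))^{1/2}(\alpha_ju_j+g)$ and
$$\|\mathcal E\|_F\lesssim\sqrt{\eta n_j}\,|\Delta|+n_jn_k/N=o(\sqrt{n_j/n_k}).$$
The Sherman–Morrison formula gives

$$\|\Phi_j-W_j^0\|_F\le C\|\mathcal E\|_F+(1+o(1))\min(1,\|h\|^2). \tag{13}$$

From (12) and $h^\top\Phi_jh\le1$, we also have

$$\Phi_j\succeq c\,(1+\alpha_j^2n_j/N)^{-1}I,\qquad\alpha_j^2\,u_j^\top\Phi_ju_j\lesssim N/n_j. \tag{14}$$

For large $N$, none of these constants depends on $\beta$.

Given $(W_1,\dots,W_{k-1})\in\prod_{j<k}\mathcal B_j$, set $W_k=\Phi_k(W)$. Then $W_k\in\mathcal B_k$ by (13). By (14), $\mu^2:=\lambda^2\prod_lu_l^\top W_lu_l\lesssim N/n_k$.

We claim that $\Phi_j(W)\in\mathcal B_j$ for all $j<k$. If axis $j$ is not short, this follows from (13). If it is short, then $u_j^\top W_ju_j\ge1/2$, so $\alpha_j^2\le2\mu^2$ and $\|h\|^2\lesssim n_j/n_k$. The right side of (13) is then at most $(C\sqrt\beta+o(1))R_j$, which is below $R_j$ for small $\beta$.

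Brouwer's theorem now provides $W$ with $W_j=\Phi_j(W)$ for all $j$. By (12), the matrices $W_j^{1/2}$ balance $X$.

**Bounds.** At the fixed point, $\|h\|^2\lesssim(\lambda^2+n_k)n_j/N$. Divide (13) by $\sqrt{n_j}$, maximize over $j$, and absorb the term $O(\sqrt\eta|\Delta|)$. This gives $|\Delta|\lesssim(\lambda^2+n_k)\sqrt{n_k}/N$. Together with $\|\Delta_j\|_F\le2$, it proves (5).

We have seen that $\mu^2\lesssim N/n_k$, and clearly $\mu^2\lesssim\lambda^2$. By (14), $u_j^\top W_ju_j+\mu^2n_j/N\gtrsim1$ for every $j$. Thus either $\mu^2\gtrsim N/n_k$, or all $u_j^\top W_ju_j\gtrsim1$ and $\mu^2\gtrsim\lambda^2$. This proves (6).

**Uniqueness.** For traceless matrices $E_j$, not necessarily symmetric,

$$\Big\|\sum_jX\times_jE_j\Big\|^2\gtrsim\sum_j\frac N{n_j}\|E_j\|_F^2. \tag{15}$$

For $Z$ in place of $X$, this follows by expanding the square and using (10) and Lemma A.1(ii). The contribution of the spike lies in the subspace $\sum_lu_1\otimes\cdots\otimes\mathbb R^{n_l}\otimes\cdots\otimes u_k$. By (10), the projection of $Z\times_jE_j$ onto it has squared norm $O(n_k\|E_j\|^2)=o(N/n_j)\|E_j\|_F^2$. Projecting onto its orthogonal complement proves (15).

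The rest is the convexity argument of Kempf and Ness [15]. Up to scalars and rotations, any rescaling of $Y$ equals $Y_t=Y\times_1e^{tH_1/2}\cdots\times_ke^{tH_k/2}$ for some $t\ge0$ and traceless symmetric $H_j$ with $\sum_j\|H_j\|_F^2=1$. The function $\phi(t)=\|Y_t\|^2$ satisfies
$$\phi'(t)=\sum_j\operatorname{tr}(H_jG_j(Y_t)),\qquad\phi''(t)=\Big\|\sum_jY_t\times_jH_j\Big\|^2.$$
Conjugating the $H_j$ and applying (15) shows that $\phi''>0$. Since $\phi'$ vanishes at every balanced $Y_t$, only $t=0$ is balanced.

**Running time.** Normalize all rescalings to determinant one. A step of Algorithm 1 lowers $\log\|Y\|^2$ by
$$-n_j^{-1}\log\det\rho_j\ge\|\rho_j-I\|_F^2/(2n_j^2).$$
The total available decrease is $O(\log(\kappa(2+\lambda)))$. Any inverse-polynomial tolerance on the $\|\rho_j-I\|_F$ is therefore reached in polynomially many steps, as in [7].

Write that iterate as $Y_t$. Then $(\log\phi)'(t)$ is at most $k$ times the tolerance. By (14), the $W_j$ have condition numbers $O(1+\lambda^2)$, so (15) gives $\phi''/\phi\ge1/\mathrm{poly}(N,\lambda)$ on $[0,1]$. Moreover, $\phi$ is a positive combination of exponentials, so $\log\phi$ is convex. Hence $(\log\phi)'(t)\ge\min(t,1)/\mathrm{poly}(N,\lambda)$, which bounds $t$ as required. $\square$

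*Proof of Theorem 3.1.* Let $d=n_1m=N/n_k$. For $n_1\times m$ matrices $P,Q$, put $T_{P,Q}(F)=PF^\top Q$. Then $\|T_{P,Q}\|=\|P\|\|Q\|$, the adjoint of $T_{P,Q}$ is $T_{Q,P}$, and
$$T_{P,Q}T_{Q,P}(F)=PP^\top FQ^\top Q.$$
The matrix of $T_{P,Q}$ is obtained from $\mathrm{vec}(P)\mathrm{vec}(Q)^\top$ by a fixed permutation $\Gamma$ of the entries, which preserves symmetric matrices.

For the slices $Z_i$ of $Z$ along the last axis, define $\mathcal M(H)=\sum_{i,i'}H_{ii'}T_{Z_i,Z_{i'}}$. Since $n_1,m,n_k\le\sqrt N$, standard bounds on Gaussian matrices give

$$\Big\|\sum_iZ_iZ_i^\top\Big\|\lesssim\frac N{n_1},\qquad\Big\|\sum_iZ_i^\top Z_i\Big\|\lesssim\frac Nm,\qquad\|G_k(Z)\|\lesssim d, \tag{16}$$

both in expectation and with probability tending to one. By Lemma A.1(i), the $n_1\times m$ matrix $Z\times_kx$ has squared operator norm $O(m+n_k)$, uniformly over unit $x$.

Let $y=y_1\otimes\cdots\otimes y_{k-1}$ and $B=B_1\otimes\cdots\otimes B_{k-1}$. As $y$ is a rank-one matrix, $T_{y,y}$ is the projection $yy^\top$. Substituting (6) in (7),

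$$M=\mu^2yy^\top+B\big(\mathcal M(I)+\mathcal M(W_k^0-I)+\mathcal M(\Delta_k)\big)B+O(\mu\sqrt{m+n_k}). \tag{17}$$

The last term is $o(\mu N^{1/4})$. We treat the three noise terms in turn.

**The white term.** Write $\mathcal M(I)=n_kI+\sqrt N\,\Xi$, where $\Xi=\sum_i\xi_i$ and $\xi_i=N^{-1/2}(T_{Z_i,Z_i}-I)$. Before applying $\Gamma$, this sum has exactly the covariance of a $d\times d$ GOE matrix. Since $\Gamma$ is a linear isometry of the symmetric matrices, $\Xi$ has that covariance too.

Truncate $\xi_i$ to the event $\|Z_i\|\le3\sqrt m$ and recenter. This event fails with probability at most $e^{-m/2}$, so by (3) the mean squared Frobenius change in $\Xi$ is $N^{-\omega(1)}$. The two associated Gaussian matrices can be coupled with the same error, by giving them the joint covariance of the two sums.

Lemma 1.3 applies to the truncated sum with $\sigma\lesssim1$, $\sigma_*\lesssim d^{-1/2}$, $R\lesssim m/\sqrt N\le n_1^{-1/3}$ and $t=2\log d$. Its error tends to zero by (3). With $w=u_1\otimes\cdots\otimes u_{k-1}$, Lemma 1.1(a) yields

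$$\|\Xi\|\to2,\qquad\lambda_{\max}(\theta ww^\top+\Xi)\to\psi(\theta)\quad\text{for each }\theta\ge0. \tag{18}$$

**The dependent term.** Let $E(Z)=W_k^0(Z)-I$ and $f(Z)=\mathcal M(E(Z))$. By equivariance, $\mathbf Ef$ commutes with $O(n_1)\times\cdots\times O(n_{k-1})$, so it is a multiple of the identity. As $|\operatorname{tr}f|\le\eta\|Z\|^2$, we get $\|\mathbf Ef\|\le\eta n_k$.

The derivative $Df(Z)Z'$ is the sum of three operators, each Gaussian given $Z$. The first is $\sum_iT_{Z_i',Q_i}$ with $Q_i=\sum_{i'}E_{ii'}Z_{i'}$, and the second is its adjoint. Their parameters satisfy
$$\sigma^2\le\eta^2\max\Big(m\Big\|\sum_iZ_i^\top Z_i\Big\|,\ n_1\Big\|\sum_iZ_iZ_i^\top\Big\|\Big),\qquad\nu^2\le\eta^2\|G_k(Z)\|.$$
By (16), these have expectations $O(\eta^2N)$ and $O(d)$.

The third operator is $\mathcal M(DE(Z)Z')$. By Lemma A.3, the covariance of $DE(Z)Z'$ is at most $Cn_k/N$ times the identity. By Jensen's inequality, the expected norm can only increase if we replace this matrix by one with independent $\mathcal N(0,Cn_k/N)$ entries. After that replacement,
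$$\sigma^2\lesssim\frac{n_k}N\Big\|\sum_iZ_iZ_i^\top\Big\|\Big\|\sum_iZ_i^\top Z_i\Big\|,\qquad\nu^2\lesssim\frac{n_k}N\|G_k(Z)\|^2.$$
Thus $\mathbf E\sigma\lesssim n_k$ and $\mathbf E\nu\lesssim\sqrt d$. Both parts of Lemma 1.2 now give

$$\mathbf E\|\mathcal M(W_k^0-I)\|\lesssim\eta\sqrt N+n_k+\sqrt{N/n_k}\,(\log N)^{3/2}=o(\sqrt N). \tag{19}$$

**The term due to the spike.** We claim that, uniformly over symmetric $\Delta$,

$$\|\mathcal M(\Delta)\|\lesssim\sqrt N\,\|\Delta\|_F. \tag{20}$$

Our bounds on $Z$ are invariant under rotation of the last axis, so we may take $\Delta$ diagonal. By Cauchy–Schwarz, it suffices to prove $\sum_ia_i^2\lesssim N$, where $a_i=\langle F,Z_iF^\top Z_i\rangle$ and $\|F\|_F=1$.

If $m\ge n_k$, use $|a_i|\le\|Z_iF^\top\|_F^2$. Each of these bounds is $O(m)$, and their sum is $O(N/m)$ by (16).

If $m<n_k$, use $a_i^2\le\|Z_i\|_F^2\|FZ_i^\top F\|_F^2$ and $\|Z_i\|_F^2\lesssim d$. With the singular value decomposition $F=\sum_ps_px_px_p'^\top$,
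$$\sum_i\|FZ_i^\top F\|_F^2=\sum_{p,q}s_p^2s_q^2\sum_i(x_p^\top Z_ix_q')^2\lesssim m+n_k\lesssim n_k.$$
This proves (20).

**Conclusion.** If $\tau=\infty$, then $\mu^2/\sqrt N\to\infty$ by (6). The noise terms in (17) are $O(\sqrt N)$, so $\langle F,y\rangle^2\to1$.

If $\tau<\infty$, then (5) gives $\|\Delta_j\|_F\to0$ and $\|B_j-I\|\to0$. Hence $\|y-w\|\to0$, $\mu^2/\sqrt N\to\tau^2$, and (17)–(20) give
$$M/\sqrt N=\tau^2ww^\top+\Xi+o(1).$$
For fixed $t\ge-\tau^2$, use $F$ as a test vector for $M/\sqrt N+tww^\top$. By (18),
$$t\langle F,w\rangle^2\le\psi(\tau^2+t)-\psi(\tau^2)+o(1).$$
Let $t\to0$ from both sides (from above only if $\tau=0$). We conclude that $\langle F,w\rangle^2\to\psi'(\tau^2)=(1-\tau^{-4})_+$. $\square$

*Proof of Theorem 3.2.* Let $p=N_S\le q=N/p$. In this branch $m/n_k=m^2n_1/N>n_1^{1/3}$, so $p/n_k\to\infty$. Passing to subsequences, we consider two cases.

If $\lambda^2/q\to\infty$, then $\mu^2/q\to\infty$ by (6). The noise in both unfoldings has norm $O(\sqrt q)$, so both cosine similarities tend to one.

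If $\lambda^2=O(q)$, then (5) and $\lambda^2\ge\sqrt N$ give $\|B_j-I\|\lesssim\lambda^2n_k/N\to0$. The $p\times p$ Gram matrices of the two unfoldings differ by
$$O(q\lambda^2n_k/N)=O(\lambda^2n_k/p)=o(\lambda^2).$$
Lemma 1.1(b) and the Davis–Kahan theorem finish the proof. $\square$

*Proof of Theorem 4.1.* By Theorem 2.1, $\mu^2\gtrsim\sqrt N\gg n_k$ and $\|B_l-I\|\lesssim\mu^2n_k/N\lesssim1$.

Let $S$ be any set of axes with $N_S/n_k\to\infty$, and let $j\notin S$. Suppose $H_l\succeq0$ has trace one for $l\in S$, and $H_l=I$ for $l\notin S\cup\{j\}$. We claim that, uniformly over such $H$, there is a scalar $t$ with

$$G_j(Y;H)=\mu^2\prod_{l\in S}(y_l^\top H_ly_l)\,y_jy_j^\top+tI+o(\mu^2). \tag{21}$$

By convexity we may take $H_l=x_lx_l^\top$ for $l\in S$. The cross terms between signal and noise are $O(\mu\sqrt{n_k})$ by (10). By Lemma A.1(i), $G_j(Z\times_{l\in S}B_lx_l)$ is a multiple of the identity up to an error
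$$O\big(\sqrt{Nn_k/N_S}+n_k\big)=o(\sqrt N).$$
Applying the remaining $B_l$ changes it by $O\big((\mu^2n_k/N)(N/N_S+n_k)\big)=o(\mu^2)$. This proves (21).

In both branches of Algorithm 2, $N_S/n_k\to\infty$. Theorems 3.1 and 3.2, applied along subsequences, give
$$y_l^\top G_l(F)y_l\ge\langle F,\otimes_{i\in S}y_i\rangle^2\gtrsim1,\qquad l\in S.$$
By (21), the first loop of Algorithm 3 produces $y_j^\top H_jy_j\to1$ for $j\notin S$. A second application, with $[k]\setminus\{j\}$ in place of $S$, gives $|\langle\hat y_j,y_j\rangle|\to1$ for every $j$. Finally,
$$\hat v_j=\lambda\prod_{l\ne j}\langle B_lu_l,\hat y_l\rangle\,u_j+Z\times_{l\ne j}B_l\hat y_l.$$
The coefficient of $u_j$ has absolute value $(1+o(1))\mu/\|B_ju_j\|\gtrsim\mu$. The second term has norm $O(\sqrt{n_k})=o(\mu)$. Hence $\angle_j\to0$.

If $\lambda^2=o(N/n_k)$, then $B_l\hat y_l=\pm u_l+o(1)$. The coefficient is $\pm(1+o(1))\lambda$, and by (10) the second term is $\pm Z\times_{l\ne j}u_l+o(\sqrt{n_k})$. As $Z\times_{l\ne j}u_l$ is a standard Gaussian vector, $\lambda^2\sin^2\angle_j=n_j+o(n_k)$. Summing over $j$ gives (9). $\square$

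*Proof of Theorem 5.1.* Let $d=N/n_k$, so that $d\le n_k-1$. Draw $u_1,\dots,u_{k-1}$ independently and uniformly, put $w=u_1\otimes\cdots\otimes u_{k-1}$, and let $u_k$ be the last coordinate vector. Let $A_k$ add $b_i$ times slice $i$ to the last slice, for each $i<n_k$, where the $b_i$ are independent $\mathcal N(0,s^2)$ variables.

The first $n_k-1$ slices $z_i\in\mathbb R^d$ are pure noise and almost surely span $\mathbb R^d$. Given these and $w$, the last slice has law
$$\mathcal N\Big(\lambda w,\ I+s^2\sum_{i<n_k}z_iz_i^\top\Big).$$
As $s\to\infty$, its total variation distance from the centered Gaussian with the same covariance tends to zero. By dominated convergence, the joint law of $(X,u_j)$ is within $o(1)$ in total variation of a law under which they are independent. The average of $\cos^2\angle_j$ therefore tends to $1/n_j$. For large $s$ it is below $2/n_j$, and some value of the parameters satisfies the claim. $\square$

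## References

[1] G. Aubrun. Partial transposition of random states and non-centered semicircular distributions. *Random Matrices Theory Appl.*, 2012.

[2] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

[3] G. Ben Arous, D. Z. Huang, and J. Huang. Long random matrices and tensor unfolding. *Ann. Appl. Probab.*, 2023.

[4] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.

[5] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.

[6] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 2024.

[7] P. Bürgisser, A. Garg, R. Oliveira, M. Walter, and A. Wigderson. Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. *ITCS*, 2018.

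[8] H. Derksen, V. Makam, and M. Walter. Maximum likelihood estimation for tensor normal models via castling transforms. *Forum Math. Sigma*, 2022.

[9] D. L. Donoho and M. J. Feldman. Sharp recovery thresholds of tensor PCA spectral algorithms. *NeurIPS*, 2023.

[10] M. J. Feldman. Spiked singular values and vectors under extreme aspect ratios. *J. Multivariate Anal.*, 2023.

[11] C. Franks, R. Oliveira, A. Ramachandran, and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

[12] H. He and G. Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

[13] P. D. Hoff. Separable covariance arrays via the Tucker product, with applications to multivariate relational data. *Bayesian Anal.*, 2011.

[14] S. B. Hopkins, J. Shi, and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.

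[15] G. Kempf and L. Ness. The length of vectors in representation spaces. *Lecture Notes in Math.* 732, 1979.

[16] H. Lebeau, F. Chatelain, and R. Couillet. A random matrix approach to low-multilinear-rank tensor approximation. *J. Mach. Learn. Res.*, 2025.

[17] Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904.

[18] Y. Luo, G. Raskutti, M. Yuan, and A. R. Zhang. A sharp blockwise tensor perturbation bound for orthogonal iteration. *J. Mach. Learn. Res.*, 2021.

[19] A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

[20] A. Peres. Separability criterion for density matrices. *Phys. Rev. Lett.*, 1996.

[21] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[22] T. Szwagier, X. Mai, and J. H. de M. Goulart. A random matrix analysis of symmetric tensor unfolding. arXiv:2611.05137.

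[23] A. R. Zhang, T. T. Cai, and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.*, 2022.
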